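# Single Shooting Can Need Exponentially More Model Evaluations than Multiple Shooting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for optimal control algorithms that, like PANOC, evaluate a black-box model only along simulated trajectories. In our examples the input sets the initial state and has no later effect, and each stage is a shear followed by a known linear map. The single-shooting cost has one critical point and satisfies the Polyak–Łojasiewicz inequality with constant one. With $r$ nonlinear stages, Gauss–Newton multiple shooting returns the exact solution in $r+1$ iterations from any initial guess. In contrast, on an example with $r$ states, every randomized algorithm needs $2^{r-1}$ simulations to bring the gradient norm below $2$, even if it observes all states and all derivatives of the dynamics along each simulation. This is sharp up to a factor of two. The horizon is $O(r^2)$, and the derivatives of the dynamics up to any fixed order are bounded independently of $r$. If only the input-to-terminal-state map and its derivatives are observed, which covers the forward-backward oracle, then two states and three nonlinear stages already force $\Omega(2^{N/3})$ queries at horizon $N$, against four iterations of multiple shooting.

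## I. Introduction

A nonlinear model predictive controller solves an optimal control problem at each sampling instant, and there are two standard ways of presenting that problem to a solver. Single shooting eliminates the states by simulation. Multiple shooting [2] keeps them as variables, so that its iterates may violate the dynamics.

Stella, Themelis, Sopasakis and Patrinos [1] made a strong case for the first option. Their algorithm PANOC needs only the single-shooting cost, its gradient and a proximal mapping. It converges globally in a subsequential sense, and superlinearly near a strong minimum when its directions satisfy the Dennis–Moré condition. Later work has improved its stepsize rule [3], its directions [4] and its linesearch [5].

### A. Problem framework and motivation

The superlinear rate in [1] is asymptotic, whereas a controller has a deadline. It is therefore natural to ask whether better directions or a better globalization could make the total work polynomial in the size of the problem, at least when there are no spurious critical points and multiple shooting is fast.

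We show that they cannot. The obstruction lies in the points at which the model is evaluated. It thus applies to every direction rule and every linesearch, monotone or not, and to derivatives of every order. The results concern the worst case and black-box models, and they require a part of the horizon during which the input does not act. Remark III.7 shows that some such restriction is necessary.

### B. Contributions and related works

We compare three kinds of access to the model: to the condensed input-to-terminal-state map, to whole simulated trajectories, and to the stages at arbitrary states. For first-order data, a query of each kind is one pass over the horizon. The table gives the numbers of queries on our two examples. The lower bounds hold for randomized algorithms that only seek an approximately critical point, while the upper bounds are for the exact solution.

| Access | $r$ states, $r$ nonlinear stages (Theorem III.5) | 2 states, 3 nonlinear stages, horizon $N$ (Theorem IV.1) |
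|---|---|---|
| Condensed map | at least $2^{r-1}$ | more than $2^{\lfloor N/3\rfloor}/640$ |
| Trajectories | between $2^{r-1}$ and $2^r$ | at most $8$ |
| Arbitrary states | at most $r+1$ | at most $4$ |

The second row covers differential dynamic programming (DDP), iterative LQR and sampling-based methods as well. Its lower bound persists when $2^r$ simulations are run in parallel in each round. In both examples every state is reachable at every stage, so multiple shooting gains nothing from states that no simulation could visit.

The closest comparisons of the two formulations are local or conditioning results. Albersmeyer and Diehl [6] study how lifting changes the contraction of Newton's method. Baumgärtner, Messerer and Diehl [7] show that the generalized Gauss–Newton versions of single shooting, multiple shooting and DDP have the same local linear rate. Ribeiro et al. [8] show that the smoothness constants of single shooting can grow exponentially with the horizon. Poor conditioning, however, is not a lower bound for Newton-type methods. In the positive direction, Roulet et al. [9] prove global convergence of regularized iterative LQR and DDP for strongly convex costs when the linearized input map is surjective at every stage.

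Oracle lower bounds for stationary points [10] and for Polyak–Łojasiewicz functions [11] treat the cost as one black box in high dimension, and do not distinguish between formulations. An exponential gap between online access and a generative model is known in reinforcement learning [16], for stochastic problems and global optimality. We know of no earlier oracle separation between single and multiple shooting.

Three ingredients are borrowed. Lemma III.3 is the usual progress argument for randomized algorithms [10], [12]. Hiding a long path in the plane, as in Section IV, goes back to [13], [14]. Making a secret accessible only through the solution of smaller instances is in the spirit of recursive Fourier sampling [15]. The main new construction is a smooth, invertible realization of a binary counter that cannot be bypassed by differentiation or continuation.

Section II defines the problems and the oracles. Section III proves the upper bounds and the main lower bound, and Section IV gives the planar example.

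## II. Problem Formulation

We consider

$$
\operatorname*{minimize}_{u\in\mathbb R^d}\ \tfrac12\|x_N\|^2
\quad\text{subject to}\quad x_0=u,\quad x_{n+1}=f_n(x_n),\quad n=0,\dots,N-1. \tag{1}
$$

Up to a shift of the time index, this is the problem of [1] with control horizon one and no nonsmooth term. Its single-shooting cost is

$$
\ell(u)=\tfrac12\|F(u)\|^2,\qquad F=f_{N-1}\circ\dots\circ f_0,
$$

and the fixed-point residual of [1] is $\nabla\ell$. Norms are Euclidean or induced operator norms, and $J$ denotes the Jacobian.

A *shear* with index set $I\subseteq\{1,\dots,d\}$ is a map $S(x)=x+\phi(x)$, where $\phi$ is $C^\infty$, has zero components outside $I$, and depends only on the coordinates outside $I$. Its inverse is $y\mapsto y-\phi(y)$. The velocity update of a leapfrog integrator with position-dependent forces is an example.

**Definition II.1.** A *shear system with $r$ nonlinear stages* has $f_n=A_nS_n$, where $A_n$ is an invertible matrix, $S_n=\mathrm{id}+\phi_n$ is a shear, and $\phi_n=0$ outside a designated set of $r$ stages. It is *regular of order $q\ge1$* if each $A_n$ is diagonal with entries in $[2,8]$, and the derivatives of each $\phi_n$ of orders $1,\dots,q$ have norm at most $1$ everywhere.

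**Proposition II.2.** *For a shear system, $u^\star=F^{-1}(0)$ is the only critical point of $\ell$, and $\nabla^2\ell(u^\star)\succ0$. If the system is regular, then $\|Jf_n\|\le16$, $\|(Jf_n)^{-1}\|\le1$, and*

$$
\|\nabla\ell(u)\|\ \ge\ \|F(u)\|\ \ge\ \|u-u^\star\|\qquad\text{for all }u. \tag{2}
$$

*Proof.* The map $F$ is a diffeomorphism of $\mathbb R^d$. Since $\nabla\ell=JF^\top F$, and $\nabla^2\ell=JF^\top JF$ at $u^\star$, the first claim follows. In the regular case, $Jf_n=A_n(\mathrm I+J\phi_n)$ and $(Jf_n)^{-1}=(\mathrm I-J\phi_n)A_n^{-1}$ have norms at most $16$ and $1$. Hence $\|(JF)^{-1}\|\le1$ everywhere, which gives both inequalities in (2). ∎

In particular $\|\nabla\ell\|^2\ge2\ell$, and the level sets of $\ell$ are compact. Our lower bounds will be stated as $\|F(u)\|\ge2$, which implies $\ell(u)\ge2$ and $\|\nabla\ell(u)\|\ge2$.

### A. Access to the model

An algorithm knows the matrices $A_n$, the designated stages and their index sets. It learns about the functions $\phi_n$ through one of three oracles.

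1. The *condensed oracle* takes $u$ and returns the value and all derivatives of $F$ at $u$.
2. The *trajectory oracle* takes $u$ and returns the states $x_0,\dots,x_N$, together with all derivatives of each $f_n$ at $x_n$.
3. The *lifted oracle* takes arbitrary states $x_0,\dots,x_{N-1}$ and returns $f_n(x_n)$ and $Jf_n(x_n)$ for all $n$.

The condensed oracle suffices to run PANOC with quasi-Newton, Gauss–Newton or Newton directions. The trajectory oracle determines the condensed one, and contains everything recorded by automatic differentiation during a simulation.

An algorithm proceeds in rounds. In each round it chooses queries as a measurable function of a random seed and of the earlier answers. There is one query per round unless stated otherwise. For the first two oracles, we count the final output as a query. Computation is unrestricted, and the algorithm may know the distribution from which the problem is drawn. By averaging, a lower bound for a random problem gives, for each algorithm, a fixed problem on which the same bound holds.

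**Remark II.3 (Lipschitz gradient).** The gradient $\nabla\ell$ is locally Lipschitz, which is the setting of [3]. To obtain the global Lipschitz constant assumed in [1], replace the terminal cost by $\sqrt{1+\|x_N\|^2}$ and take $q\ge2$. Then $u^\star$ is still the only critical point and a strong minimum, and $\|F(u)\|\ge2$ implies $\|\nabla\ell(u)\|\ge2/\sqrt5$. All the results below concern the equation $F(u)=0$ and remain valid.

## III. The Cost of Evaluating Only Along Trajectories

### A. Two upper bounds

Given a guess $(x_0,\dots,x_N)$, the full-step Gauss–Newton multiple shooting method minimizes the terminal cost at $x_N^+$ subject to

$$
x_{n+1}^+=f_n(x_n)+Jf_n(x_n)(x_n^+-x_n),\qquad n=0,\dots,N-1, \tag{3}
$$

with $x_0^+$ free. Each iteration uses one lifted query.

**Proposition III.1 (Multiple shooting).** *On a shear system with $r$ nonlinear stages, this method reaches the exact solution in at most $r+1$ iterations from every initial guess.*

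*Proof.* The Jacobians are invertible, so $x_N^+=0$ and (3) determines the other states backwards through

$$
A_n^{-1}x_{n+1}^+=x_n^++\phi_n(x_n)+J\phi_n(x_n)(x_n^+-x_n).
$$

Call a state, or some of its coordinates, exact if it agrees with the optimal trajectory. Let $I_n$ be the index set of stage $n$, and suppose that $x_{n+1}^+$ is exact. If $\phi_n=0$, then $x_n^+$ is exact. In any case, the coordinates of $x_n^+$ outside $I_n$ are exact. If those of the guess $x_n$ were exact too, then the last term vanishes and $\phi_n(x_n)$ has its optimal value, so all of $x_n^+$ is exact.

Let $n_1>\dots>n_r$ be the nonlinear stages and put $n_{r+1}=-1$. By induction on $k$, after iteration $k$ all states with index greater than $n_k$ are exact, and for $k\le r$ so are the coordinates of $x_{n_k}$ outside $I_{n_k}$. The case $k=r+1$ is the claim. ∎

**Proposition III.2 (Single shooting).** *On a shear system with $r$ nonlinear stages, a deterministic algorithm finds $u^\star$ with $2^r$ trajectory queries, including its output.*

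*Proof.* Let $Q_j$ be the number of queries used to compute an input that produces a prescribed state right after the $j$th nonlinear stage. The linear stages are known and invertible, so $Q_0=0$.

Suppose that the $j$th nonlinear stage is $n$ and that the prescribed state is $A_nw$. First compute an input for which $x_n=w$, using $Q_{j-1}$ queries. Simulate it, and read $\phi_n(w)=A_n^{-1}x_{n+1}-w$. Then compute an input for which $x_n=w-\phi_n(w)=S_n^{-1}(w)$. Thus $Q_j=2Q_{j-1}+1$, and $Q_r=2^r-1$. Prescribing the zero state after the last nonlinear stage gives $u^\star$. ∎

We will see that this naive recursion is optimal within a factor of two.

### B. Random keys and rescaling

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and satisfies $|\chi'|\le2$. For $M\ge1$, a *key function* is

$$
K(s)=\sum_{i\ge2}\xi_i\,\chi\bigl(2(s-i)-1\bigr),
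$$

where the *keys* $\xi_i$ are independent and uniform on $[-M,M]$. The $i$th bump equals $1$ on $[i,i+1]$ and vanishes outside $(i-\frac12,i+\frac32)$. This gives three properties.

- **(K1)** $|K|\le2M$ and $|K'|\le8M$. Each higher derivative is bounded uniformly in $s$ and in the keys. Moreover, $K(s)=0$ for $s\le\frac32$.
- **(K2)** For an integer $T\ge1$, let $K^T$ be the sum restricted to $i\le T+1$. Then $K=K^T$ on $(-\infty,T+\frac32)$.
- **(K3)** If $s\ge2$, the key $\xi_{\lfloor s\rfloor}$ has coefficient $1$ in $K(s)$. Conditionally on all other keys, $|a-K(s)|\le2$ therefore has probability at most $2/M$, for any fixed $a$.

**Lemma III.3 (Progress).** *Let a random problem be determined by independent random vectors $\xi_2,\xi_3,\dots$ Suppose that for each even $T\ge2$ there is a jointly measurable notion of a query being "$T$-lucky" such that:*

*(a) the answer to a query $u$ that is not $T$-lucky equals a measurable function $a_T$ of $u$ and $(\xi_i)_{i\le T+1}$;*

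*(b) for every $u$ and every value of $(\xi_i)_{i\le T-1}$, the conditional probability that $u$ is $T$-lucky is at most $\pi$.*

*Consider an algorithm with $Q$ rounds of at most $\beta$ queries each. With probability at least $1-Q\beta\pi$, for every $m\le Q$, no query of round $m$ is $2m$-lucky.*

*Proof.* Fix the seed, and extend the algorithm arbitrarily to histories that cannot occur. Run it with the fictitious answers $a_{2m}$ in round $m$. In this run, the queries of round $m$ are functions of $(\xi_i)_{i\le2m-1}$. By (b), each is $2m$-lucky with probability at most $\pi$. If none of these events occurs, then (a) and induction on $m$ show that the fictitious run is the true one. A union bound completes the proof. ∎

The next lemma turns steep shears into a regular system.

**Lemma III.4 (Rescaling).** *Let $h,q\ge1$ be integers and $\Theta=2^h$. Consider a family of sequences of shears $S_1,\dots,S_r$ of $\mathbb R^d$, where $S_j$ adds a scalar function $p_j$ to a fixed coordinate $c_j$, and $|c_{j+1}-c_j|=1$. Suppose that each derivative of $p_j$ is bounded uniformly over the family, and that*

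$$
|\partial_ip_j|\le(\Theta/4)^{|i-c_j|}\qquad\text{for } i\ne c_j. \tag{4}
$$

*Then there are positive diagonal matrices $D_1$ and $D_{r+1}\succeq\Theta^{2r}\mathrm I$, common to the family, such that*

$$
F=D_{r+1}\circ S_r\circ\dots\circ S_1\circ D_1^{-1}
$$

*is the terminal map of a regular shear system of order $q$, with horizon $rh$ and $r$ nonlinear stages. Its trajectory and condensed answers at $D_1v$ are determined by the corresponding answers at $v$ of the system with stages $S_1,\dots,S_r$.*

*Proof.* Put $c_{r+1}=c_r+1$. For a parameter $\lambda\ge1$, let

$$
D_j=\lambda\,\Theta^{2j}\operatorname{diag}\bigl(\Theta^{|i-c_j|}\bigr)_{i=1}^d .
$$

The shear $\hat S_j=D_jS_jD_j^{-1}$ adds $\hat p_j(z)=\lambda\Theta^{2j}p_j(D_j^{-1}z)$ to coordinate $c_j$. By (4), $|\partial_i\hat p_j|\le4^{-|i-c_j|}$ for $i\neq c_j$, so $\|\nabla\hat p_j\|\le2/3$. The supremum norms of its derivatives of order $k\ge2$ are proportional to $\lambda^{1-k}$. One large $\lambda$ therefore makes those of order at most $q$ no larger than $1$ throughout the family.

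The diagonal entries of $D_{j+1}D_j^{-1}$ are $\Theta$ or $\Theta^3$. Hence $D_{j+1}D_j^{-1}=E_j^h$ for a diagonal matrix $E_j$ with entries $2$ or $8$. For $j=1,\dots,r$, use the stage $E_j\hat S_j$ followed by $h-1$ linear stages $E_j$. The composition is $F$. The last assertion holds because only known linear maps were inserted. ∎

### C. A lower bound based on a binary counter

**Theorem III.5 (Trajectory oracle).** *For all integers $r\ge2$ and $q\ge1$ there is a random shear system, regular of order $q$, with $d=r$ states, $r$ nonlinear stages and horizon $N\le17r^2$, that has the following property. If an algorithm uses fewer than $2^{r-1}$ rounds, each with at most $2^r$ trajectory queries, then with probability at least $9/10$ all its queries satisfy $\|F(u)\|\ge2$.*

The idea is to regard the coordinates of the input as the bits of a counter. Bit $j$ is set when coordinate $j$ matches a key, and the address of that key depends on the higher bits. Stage $j$ discloses its key only when all lower bits are set. Setting bit $j$ then changes the addresses of all lower keys, which must be found again.

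Smoothness forces the bits to take fractional values as well. To prevent an algorithm from exploiting these, the keys pass through a new random value for each unit of the counter.

*Proof.* **Step 1: the system.** Let $M=10r4^r$, and let $K_1,\dots,K_r$ be independent key functions. Write $\xi_i\in\mathbb R^r$ for the vector of their $i$th keys. For $z\in\mathbb R^r$, set $t_r=0$ and define, for $j=r,\dots,1$,

$$
s_j=t_j+2^{j-1},\qquad b_j=\chi\bigl(z_j-K_j(s_j)\bigr),\qquad t_{j-1}=t_j+2^{j-1}b_j. \tag{5}
$$

The address $s_j$ depends only on $z_{j+1},\dots,z_r$ and on $K_{j+1},\dots,K_r$. The value of the counter is $t_0=\sum_j2^{j-1}b_j$. Directly from (5),

$$
b_1=\dots=b_{j-1}=0\ \Longrightarrow\ t_0\le s_j, \tag{6}
$$

$$
b_1=\dots=b_{j-1}=1\ \Longrightarrow\ s_j\le t_0+1. \tag{7}
$$

For $j=1,\dots,r+1$, define a gate and a closed box containing its support:

$$
\Gamma_j(z)=\prod_{i<j}\chi(2^{j-i}z_i),\qquad
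\mathcal B_j=\{z:\ |z_i|\le2^{1-(j-i)}\ \text{for all } i<j\}.
$$

For $j\le r$, let $S_j$ add to coordinate $j$ the function

$$
p_j(z)=-\Gamma_j(z)\,K_j\bigl(s_j(z)\bigr).
$$

This function does not depend on $z_j$, so $S_j$ is a shear.

Let $v$ be an input and $y=S_r\circ\dots\circ S_1(v)$. The state before stage $j$ is $(y_1,\dots,y_{j-1},v_j,\dots,v_r)$, and therefore

$$
y_j=v_j-\Gamma_j(y)\,K_j\bigl(s_j(v)\bigr). \tag{8}
$$

**Step 2: an open gate requires all lower bits to be set.** We claim that, for $j\le r+1$,

$$
y\in\mathcal B_j\ \Longrightarrow\ b_1(v)=\dots=b_{j-1}(v)=1. \tag{9}
$$

Let $y\in\mathcal B_j$ and $k<j$. For $i<k$ we have $2^{k-i}|y_i|\le2^{k+1-j}\le1$, so $\Gamma_k(y)=1$. By (8), $|v_k-K_k(s_k(v))|=|y_k|\le1$. Hence $b_k(v)=1$.

**Step 3: lucky queries.** Fix $v$ and an even $T\ge2$. Run (5) at $v$ with two changes: use $K_j^T$ in place of $K_j$, and set $b_j=0$ whenever the current address is at least $T$. Let $\tilde s_j$ be the resulting addresses, and let $\mathcal J=\{j:\tilde s_j\ge T\}$.

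Keeping $\mathcal J$ fixed, define the *censored system* by the formulas of Step 1, with $K_j^T$ in place of $K_j$ and with $b_j\equiv0$ for $j\in\mathcal J$. It depends only on $v$ and $(\xi_i)_{i\le T+1}$. Call $v$ *$T$-lucky* if

$$
|v_j-K_j(\tilde s_j)|\le2\qquad\text{for some }j\in\mathcal J .
$$

The address $\tilde s_j$ does not depend on the keys of $K_j$. If it is at least $T$, the key of $K_j$ with index $\lfloor\tilde s_j\rfloor$ is not part of $(\xi_i)_{i\le T-1}$. Property (K3) and a union bound over $j$ give condition (b) of Lemma III.3, with $\pi=2r/M$.

**Step 4: the answer to other queries.** Suppose that $v$ is not $T$-lucky. We first show, by downward induction on $j$, that the functions $s_j$ and $b_j$ agree with their censored versions near $v$.

The claim for $s_j$ follows from the claim for the higher bits. If $j\in\mathcal J$, then $|v_j-K_j(s_j(v))|>2$, so $b_j$ vanishes near $v$. If $j\notin\mathcal J$, then $s_j(v)<T$, and $K_j=K_j^T$ near $s_j(v)$ by (K2). This completes the induction.

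In particular, $b_j(v)>0$ implies $s_j(v)<T$. Applying (6) to the lowest nonzero bit, if there is one, gives

$$
t_0(v)<T. \tag{10}
$$

We now show, by upward induction on $j$, that the true and censored systems reach the same state $w$ before stage $j$, and that their $j$th stage maps agree near $w$. The state $w$ agrees with $y$ in the coordinates below $j$, and with $v$ in the others.

If $y\notin\mathcal B_j$, then $\Gamma_j$ vanishes near $w$, and both maps are the identity there. If $y\in\mathcal B_j$, then (9), (7) and (10) give $s_j(v)<T+1$. By (K2), $K_j=K_j^T$ near $s_j(v)$. The two address functions also agree near $w$, since they involve only the coordinates above $j$. Hence the two maps agree near $w$.

The trajectory answer at $v$ is thus that of the censored system, which proves condition (a) of Lemma III.3.

**Step 5: the counter does not reach its final value.** With $Q<2^{r-1}$ rounds and $\beta=2^r$, we have $Q\beta\pi\le r4^r/M=1/10$. By Lemma III.3 and (10), with probability at least $9/10$ every query satisfies

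$$
t_0(v)<2Q<2^r-1.
$$

For such a query not all bits equal $1$. By (9), $y\notin\mathcal B_{r+1}$, so $\|y\|>2^{1-r}$.

**Step 6: regularity.** Let $\Lambda=2^{r+4}M$. In (5), regard $t_{j-1}$ as a function of $t_j$ and $z_j$. By (K1), its partial derivatives are bounded by $1+2^{r+3}M\le\Lambda$ and $2^r\le\Lambda$. The chain rule gives $|\partial_is_j|\le\Lambda^{i-j}$ for $i>j$. Consequently,

$$
|\partial_ip_j|\le8M\Lambda^{i-j}\le\Lambda^{2(i-j)}\quad(i>j),\qquad
|\partial_ip_j|\le4M2^{j-i}\le\Lambda\quad(i<j).
$$

Each higher derivative of $p_j$ is bounded uniformly in the keys, by (K1) and the chain rule.

Lemma III.4 therefore applies with $c_j=j$ and $h=\lceil\log_2(4\Lambda^2)\rceil$. Since $\Lambda=160r8^r$, we have $h\le8r+18\le17r$, so $N\le17r^2$. Any algorithm for the rescaled system can be run with the trajectory oracle of $S_1,\dots,S_r$, through $u=D_1v$. On the event of Step 5, all its queries satisfy $\|F(u)\|\ge\Theta^{2r}2^{1-r}\ge2$. ∎

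Together with Proposition III.2, this places the worst-case number of simulations between $2^{r-1}$ and $2^r$. Multiple shooting solves the same problems with $r+1$ passes over the horizon.

**Remark III.6 (Horizon and scale).** In terms of the horizon, Theorem III.5 gives $2^{\Omega(\sqrt N)}$ for regular systems. If the known matrices $A_n$ may be large, the linear stages can be merged into the nonlinear ones. Then $N=r$ and the bound is $2^{N-1}$.

The optimal states in our examples are not bounded uniformly in $N$. Still, the lower bound does not come from asking for an excessive number of digits. For $q=1$ one can take $\lambda=1$ in Lemma III.4, and then $\|F(0)\|\le2^{O(N)}$. Reaching $\|F\|<2$ from the origin thus means gaining only $O(N)$ bits.

**Remark III.7 (The role of the input).** The input need not be high-dimensional. Preceding (1) by $d$ steps of a shift register driven by a scalar input gives a single-input problem with control horizon $d$, for which the same upper and lower bounds hold.

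Some lack of actuation is necessary, however. If $x_{n+1}=f_n(x_n)+u_n$ at every stage, the inputs $u_n=\hat x_{n+1}-f_n(\hat x_n)$ steer the system through any prescribed states $\hat x_n$, with $\hat x_0=x_0$. They can be computed one at a time, so $N$ trajectory queries reproduce a lifted query and no exponential gap is possible. Such systems satisfy the surjectivity assumption of [9].

## IV. A Planar Example for the Forward-Backward Oracle

The standard PANOC directions are functions of the condensed map alone. For such methods, neither the state dimension nor the number of nonlinear stages has to grow, and the bound is exponential in the horizon even for regular systems.

**Theorem IV.1 (Condensed oracle).** *For all integers $N\ge30$ and $q\ge1$ there is a random shear system, regular of order $q$, with $d=2$ states, three nonlinear stages and horizon $N$, that has the following property. If an algorithm makes at most $2^{\lfloor N/3\rfloor}/640$ condensed queries, then with probability at least $9/10$ all of them satisfy $\|F(u)\|\ge2$. Every realization is solved exactly by eight trajectory queries, or by four iterations of multiple shooting from any guess.*

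*Proof.* Let $h=\lfloor N/3\rfloor$ and $M=2^{h-5}\ge32$, and let $K$ be a key function. Define

$$
S_1(s,t)=\bigl(s,\ t-K(s)\bigr),\qquad S_2(s,t)=\bigl(s-M\chi(t),\ t\bigr),\qquad S_3=S_1^{-1}.
$$

Their composition $G=S_3\circ S_2\circ S_1$ is

$$
G(s,t)=\bigl(s',\ t-K(s)+K(s')\bigr),\qquad s'=s-M\chi\bigl(t-K(s)\bigr)\le s. \tag{11}
$$

It is the identity outside the closed strip $\Sigma=\{(s,t):|t-K(s)|\le2\}$. Inside the strip it moves points backwards along the graph of $K$. Its zero is $(M,K(M))$.

Call $v=(s,t)$ *$T$-lucky* if $s\ge T$ and $v\in\Sigma$. By (K3), condition (b) of Lemma III.3 holds with $\pi=2/M$. To check (a), suppose that $v$ is not $T$-lucky. If $s\ge T$, then $v\notin\Sigma$, and $G$ is the identity near $v$. If $s<T$, then (11) involves $K$ only near $s$ and $s'\le s$, where it equals $K^T$ by (K2). In both cases the answer is determined by $v$ and $(\xi_i)_{i\le T+1}$.

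Let $Q\le M/20=2^h/640$ be the number of queries. By Lemma III.3, with probability at least $9/10$ no query lies in $\Sigma$ with $s\ge M/10$.

On the other hand, suppose that $\|G(s,t)\|\le1$. Then $s'\le1$, so $K(s')=0$ by (K1). The second component of (11) gives $|t-K(s)|\le1$. Hence $(s,t)\in\Sigma$ and $s=s'+M\ge M-1>M/10$. It follows that, with probability at least $9/10$, all queries satisfy $\|G(v)\|>1$.

The three shear functions have derivatives bounded by $8M=\Theta/4$, where $\Theta=2^h$. Lemma III.4 applies with $(c_1,c_2,c_3)=(2,1,2)$ and gives a regular system of horizon $3h$. Append at most two stages $x\mapsto2x$ to obtain horizon $N$. Then $\|F(D_1v)\|\ge\Theta^6\|G(v)\|$, which proves the lower bound. The last sentence of the theorem follows from Propositions III.1 and III.2 with $r=3$. ∎

The cost in this example is $C^\infty$ and its minimum is strong, as required of the problem in the superlinear convergence theorem of [1]. Theorem IV.1 shows that exponentially many forward-backward steps can precede the superlinear phase, whatever directions are computed from that oracle.

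## V. Conclusions

For black-box models with a control horizon shorter than the prediction horizon, the asymptotic guarantees of PANOC cannot in general be strengthened to a polynomial bound on its work. This remains so when the problem has one critical point and multiple shooting terminates after a few iterations. Using the intermediate states can save an exponential factor over the forward-backward oracle, and evaluating the model off the simulated trajectories can save another.

Three questions remain open: *(i)* whether a superpolynomial bound for the trajectory oracle holds for regular shear systems of fixed dimension, *(ii)* whether the bound $2^{\Omega(\sqrt N)}$ for regular systems can be raised to $2^{\Omega(N)}$, and *(iii)* how the gap depends on the available control authority when a bounded input acts at every stage.
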